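# Entropy-Guided Client Sampling in Closed Loop: Class Extinction, Drift Removal and the Role of Local Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The client selection method HiCS-FL favors clients whose update of the output-layer bias has high softmax entropy, which it treats as a sign of balanced labels. The model that produces these updates is itself trained on the favored clients. We ask what this loop learns, and answer the question for Dirichlet label skew. As selection becomes sharp, the bias follows a diffusion that climbs the density of the clients' updates. The outcome depends on the length of local training. With one local step, classes go extinct from a globally balanced population exactly when the Dirichlet concentration is below one. With converged local training of a calibrated model, the same rule removes the objective drift of FedAvg. If clients follow $\mathrm{Dir}(\alpha)$ and $K$ of them train per round, the stationary law of the learned class prior tends to $\mathrm{Dir}(2K\alpha)$, whose mean is the global label distribution. Neither random sampling nor sampling by the true entropy has this property. Between these regimes, we find the stability boundary of a bias-only model in closed form.

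## 1 Introduction

In federated learning (FL), a server trains a model by averaging updates computed on clients' private data [2]. When the clients' label distributions differ, local training pulls the average away from the global optimum [3]. Since only a few clients participate in each round, a natural remedy is to choose them well.

Chen and Vikalo [1] proposed HiCS-FL, which prefers clients with balanced labels. The server cannot see labels, so it scores each client by the entropy of the softmax of its output-layer bias update. Their analysis treats the accuracy of this score and the convergence of training separately. The two are coupled, however: the score depends on the model, and the model depends on who has been selected.

In this paper, we ask: **what does a model learn when it is trained on the clients that look balanced to it?** The score is maximal for a client whose labels match the class prior that the model currently holds. Selection therefore rewards conformity. This can destroy classes, or it can correct FedAvg exactly, depending on how long clients train.

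Our contributions are: (1) a diffusion limit of the loop for every cohort size; (2) a sharp extinction threshold under short local training, with a formula for the surviving classes that holds for any architecture; (3) the limiting stationary law under converged local training, which has no drift; and (4) an explicit phase boundary between the two behaviors.

## 2 Background and Related Work

Consider classification with $C$ classes. Let $F_D$ be the cross-entropy loss of a client with label distribution $D$. If $D$ has law $\nu$ across clients and mean $\pi$, the global objective is
$$F=\mathbb E_\nu F_D=F_\pi .$$
We write $\sigma$ for softmax, $H$ for Shannon entropy and $U$ for the uniform distribution. HiCS-FL computes $\hat H=H(\sigma(\Delta b/T))$ from a client's bias update $\Delta b$ and a temperature $T$. Its convergence analysis [1, Section 3.5] describes the sampler by weights proportional to $e^{\gamma\hat H}$. This is the rule we study.

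The guarantees for biased selection in [1] and in Cho et al. [4] contain a non-vanishing error term and do not locate the limit. Mangold et al. [5] expand the stationary bias of FedAvg to first order in the step size, without adaptive selection. Drift can be reduced by control variates [3] or by changing the local loss [9]. In our positive result, clients run unmodified local training to convergence and only the selection changes.

Chen and Vikalo [6] express the bias update through the confusion matrix, and our starting identity is a form of theirs. Robust aggregators are known to favor majority clients under label skew [7, 8]. Feedback from a model to its training data is the subject of performative prediction [20]. We know of no earlier analysis of the loop in HiCS-FL.

Several classical ideas enter the proofs. Kernel-weighted averaging climbs a density, which is the mean-shift principle [11]. The associated random walk has a Langevin limit [12]. A change of class prior shifts the Bayes logits by a constant [16]. The mode of a Dirichlet law moves to its mean in logit coordinates [13, 14]. Our two-class argument adapts the single-crossing proof of the mean–mode inequality [15].

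## 3 Entropy-Guided Sampling in Closed Loop

### 3.1 The Bias Update Is Centered at the Model's Own Prior

Let $\Delta$ be the probability simplex and $\Delta^\circ$ its interior. Let $V=\{x:\sum_i x_i=0\}$, with orthogonal projection $P$. The network outputs $\sigma(h(\xi)+b)$ on input $\xi$, where $b\in V$. Gradients, adjoints and determinants are taken on $V$.

**Assumption 3.1 (Label skew).** All clients share the class-conditional input laws $\mathcal P_1,\dots,\mathcal P_C$, under which $h$ is integrable, and they use exact gradients. The population is a finite mixture $\nu=\sum_l\lambda_l\,\mathrm{Dir}(a_l\pi)$ with $\lambda_l>0$ and $\pi\in\Delta^\circ$. Put $a_{\min}=\min_l a_l$.

This is the usual Dirichlet model [10]. Mixtures represent the multiple concentrations used in [1].

**Definition 3.2.** Let $M_{ij}=\mathbb E_{\mathcal P_i}\sigma(h+b)_j$ be the soft confusion matrix, and let $Q=I-M^\top$. The *learned prior* $\mu=\mu(b)$ is the stationary distribution of the positive stochastic matrix $M$.

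By the Perron–Frobenius theorem, $Q$ is invertible on $V$. Differentiating the loss gives
$$-\nabla_bF_D=QD=Q(D-\mu).\tag{1}$$
Thus $\mu$ is the label distribution for which the current bias is optimal. A client with $D=\mu$ sends a zero update and receives the maximal score, however imbalanced $\mu$ is.

We consider three forms of the local bias update $\Phi_b(D)$.

- **One step.** Here $\Phi_b(D)=\tau QD$. With $\tau=\eta R$, this is also the first-order form of $R$ steps of size $\eta$.
- **Flow.** Here $\Phi_b(D)$ is the displacement of $b$ under gradient flow on $F_D$ for time $\tau$.
- **Converged.** The network is *calibrated*, meaning $\mathcal P_i(d\xi)=e^{h_i(\xi)}\mathcal Q(d\xi)$ for some measure $\mathcal Q$, and clients minimize their loss. The Bayes classifier is then $\sigma(h+\ln D)$. Hence $\Phi_b(D)=P\ln D-b$ and $\mu(b)=\sigma(b)$.

> **Algorithm 1: Entropy-guided FedAvg**
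>
> **Input:** sharpness $\gamma$, temperature $T$, cohort size $K$, initial bias $b^0$.
>
> For $t=0,1,\dots$:
>
> 1. Set $\omega_{b^t}(dD)\propto \exp\{\gamma H(\sigma(\Phi_{b^t}(D)/T))\}\,\nu(dD)$.
> 2. Draw $D_1,\dots,D_K$ independently from $\omega_{b^t}$.
> 3. Set $b^{t+1}=b^t+\frac1K\sum_k\Phi_{b^t}(D_k)$.

Algorithm 1 idealizes HiCS-FL: scores are current, $\gamma$ is fixed, and there is no clustering step. The function $h$ is held fixed except where we say otherwise.

### 3.2 Sharp Selection Performs Mean Shift

Put $\varepsilon=CT^2/\gamma$.

**Theorem 3.3.** *In each of the three regimes, the law of $\Phi_b(D)$ under $\nu$ has a smooth positive density $f_b$ near $0$. Let $X(b)=\nabla\ln f_b(0)$. As $\gamma\to\infty$:*

*(a) $\varepsilon^{-1}\mathbb E_{\omega_b}\Phi_b\to X(b)$ in $C^1$ on compact sets.*

*(b) If the initial points converge, $t\mapsto b^{\lfloor t/\varepsilon\rfloor}$ converges in law to the solution of*
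$$dB_t=X(B_t)\,dt+K^{-1/2}dW_t,\tag{2}$$
*where $W$ is Brownian motion on $V$ and both processes are stopped on leaving any fixed ball. No stopping is needed if (2) does not explode.*

The proof is in Appendix A.2. The drift $X$ does not involve the entropy of the labels. It points to where the clients' *updates* are densest, and local training determines the coordinates in which that density is measured.

### 3.3 Short Local Training Causes Class Extinction

The map $\mu:V\to\Delta^\circ$ is a diffeomorphism (Appendix A.1). Explosion of (2) therefore means that $\min_i\mu_i$ reaches zero.

**Theorem 3.4.** *Consider the one-step regime with bounded $h$, any $K\ge1$, and a globally balanced population, $\pi=U$. If $a_{\min}/C\ge1$, then (2) never explodes. If $a_{\min}/C<1$, it explodes almost surely, and the mean explosion time is at most a constant $t_*$ independent of the initial point.*

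The proof is in Appendix A.3. Combined with Theorem 3.3, the second case gives, for every $\delta>0$,
$$\liminf_{\gamma\to\infty}\mathbb P\big(\min_i\mu_i<\delta\text{ at some round up to }t/\varepsilon\big)\ge1-t_*/t .$$
The ratio $a_{\min}/C$ is the smallest per-class concentration. It equals $0.001$ in every benchmark setting of [1].

The next result allows all layers to be trained. Call a network a *rest point* if its mean bias update under $\omega$ vanishes. This is necessary for the mean update of the whole network to vanish. In the one-step regime it is equivalent, by (1), to $\mathbb E_\omega D=\mu$. Every $h$ admits such a bias (Appendix A.1).

**Theorem 3.5.** *Consider the one-step regime with $\nu=\mathrm{Dir}(\alpha)$ and an arbitrary network.*

*(a) Suppose $C=2$, $\alpha_1<\alpha_2$ and $\alpha_2\ge1$. For all $\gamma,T,\tau>0$, every rest point has $\mu_1<\pi_1$.*

*(b) Suppose $\max_i\alpha_i>1$, and that the classes overlap: $\mathrm{TV}(\mathcal P_i,\mathcal P_j)\le1-\beta$ for all $i,j$ and some $\beta>0$. Let $m$ be any limit of learned priors of rest points as $\gamma\to\infty$, and define*
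$$m_i^*=\frac{(\alpha_i-1)_+}{\sum_j(\alpha_j-1)_+}.$$
*If all $\alpha_i>1$, then $m=m^*$. In general there is $A=A(\alpha,\beta)$ such that, whenever $\tau/T<1/A$, the support of $m$ is exactly $\{i:\alpha_i>1\}$ and $\|m-m^*\|_1\le A\tau/T$.*

The proof is in Appendix A.4. The network may change with $\gamma$ in part (b). The true entropy has the opposite effect: it never increases an imbalance ratio.

**Proposition 3.6.** *Let $\nu=\mathrm{Dir}(\alpha)$ and $\gamma>0$, and let $m$ be the mean of the law proportional to $e^{\gamma H(D)}\nu(dD)$. If $\pi_i\ge\pi_j$, then $1\le m_i/m_j\le\pi_i/\pi_j$.*

### 3.4 Converged Local Training Removes Objective Drift

**Theorem 3.7.** *In the converged regime, Algorithm 1 has a unique stationary law $\Pi_\gamma$ and converges to it in total variation from every initial point. Fix $K\ge1$ and let $\gamma\to\infty$.*

*(a) If $\nu=\mathrm{Dir}(\alpha)$, the learned prior under $\Pi_\gamma$ converges in law to $\mathrm{Dir}(2K\alpha)$. For a mixture, the limit is a mixture of laws $\mathrm{Dir}(a\pi)$ with $a\ge2Ka_{\min}$. In both cases its mean is $\pi$.*

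*(b) The stationary excess loss satisfies*
$$\limsup_{\gamma\to\infty}\ \mathbb E_{\Pi_\gamma}\big[F-\min F\big]\le\frac{C}{2Ka_{\min}} .$$

*In contrast, if $\nu=\mathrm{Dir}(\alpha)$ and $\pi\ne U$, the expected excess loss of random sampling ($\gamma=0$) is bounded below by a positive constant independent of $K$.*

The proof is in Appendix A.5. The result extends to training all layers, provided the calibrated weights with bias $P\ln D$ are the unique minimizer of each $F_D$. All clients then return the same weights apart from the bias, and Algorithm 1 describes every round after the first.

The estimator's dependence on the model is what makes this work. Sampling sharply by the true entropy would drive the learned prior to $U$ instead of $\pi$. Annealing $\gamma$ to zero, as HiCS-FL does, restores the drift, because at $\gamma=0$ the next bias does not depend on the current one.

The result also relies on the Dirichlet model. For a general density $\nu$, the drift in (2) is $\nabla\ln[\nu(\sigma(b))\prod_i\sigma(b)_i]$, which need not vanish at the population mean.

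### 3.5 How Much Local Training Stabilizes Balance

We now interpolate between the two regimes in the bias-only model $h=0$, where $QD=D-\sigma(b)$. Up to a rescaling of $\tau$, this is Eq. (6) of [1] with erroneous confidences $\mathcal E_i\propto\sigma(b)_i$.

**Theorem 3.8.** *Consider the flow regime with $h=0$ and $\nu=\mathrm{Dir}(\alpha,\dots,\alpha)$. Put $r=\tau/C$, $\varphi=r/(e^r-1)$ and*
$$\alpha^*(r)=\frac2C\,(2\varphi-e^{-r})+\Big(1-\frac2C\Big)\varphi\Big(2\varphi+\frac{3r}2-1\Big).$$
*Then*
$$X(b)=-\frac{\alpha-\alpha^*(r)}{1-e^{-r}}\,b+O(|b|^2).$$
*For all large $\gamma$, the balanced fixed point $b=0$ of the mean map $b\mapsto b+\mathbb E_{\omega_b}\Phi_b$ is locally attracting if $\alpha>\alpha^*(r)$ and repelling if $\alpha<\alpha^*(r)$.*

The proof is in Appendix A.6. We have $\alpha^*(r)\to1$ as $r\to0$, which matches Theorem 3.4. Also $\ln\alpha^*(r)\sim-r$ as $r\to\infty$. For small $\alpha$, stabilizing the balanced point therefore takes local training time of about $C\ln(1/\alpha)$.

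## 4 Examples

We ran no training experiments. The values below are evaluations of the formulas in this paper.

**Learned priors.** Table 1 considers a minority class with global frequency $0.2$. With one step, the estimated entropy suppresses or removes this class. With converged training, it is the only one of the three rules that recovers the correct frequency.

**Table 1.** Learned prior of the minority class for large cohorts and, under the entropy rules, $\gamma\to\infty$. The zero entry takes $\tau/T$ small.

| $\alpha$ | Local training | Random | True entropy | Estimated entropy |
|---|---|---|---|---|
| $(2,8)$ | one step | 0.2 | 0.5 | 0.125 |
| $(0.5,2)$ | one step | 0.2 | 0.5 | 0 |
| $(2,8)$ | converged | 0.169 | 0.5 | 0.2 |
| $(0.5,2)$ | converged | 0.084 | 0.5 | 0.2 |

The drift that is removed can be large. For $\alpha=(0.1,0.9)$, random sampling with converged training learns a prior of about $6\times10^{-5}$ for a class of frequency $0.1$.

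**Stability.** Table 2 shows how local training lowers the critical concentration.

**Table 2.** Values of $\alpha^*(r)$.

| $r$ | 1 | 2 | 4 | 8 | 12 |
|---|---|---|---|---|---|
| $C=2$ | 0.796 | 0.491 | 0.131 | 0.0050 | 0.00014 |
| $C=10$ | 0.934 | 0.756 | 0.334 | 0.025 | 0.0010 |

## 5 Conclusion

We determined what entropy-guided client sampling learns when its scores come from the model being trained. The rule seeks a mode of the clients' updates. Under Dirichlet label skew, this eliminates rare classes when local training is short and removes objective drift when local training converges.

Our results concern an infinite population with exact gradients and current scores, and most take $\gamma\to\infty$. They do not contradict the experiments of [1], which use 50 to 100 clients, clustering, and an annealed $\gamma\le4$. Rates at finite $\gamma$, and the phase boundary for general features, remain open.

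## A Appendix

The symbols $c,c_1,c_2,\dots$ denote positive constants independent of $\gamma$, and $c$ may change from line to line. We also write $\nu$ for the density of the population.

### A.1 Preliminaries

Let $\Lambda(p)=\mathrm{diag}(p)-pp^\top$. For $D\in\Delta^\circ$, the Hessian
$$\nabla_b^2F_D=\sum_iD_i\,\mathbb E_{\mathcal P_i}\Lambda(\sigma(h+b))$$
is positive definite on $V$. The loss $F_D$ is coercive in $b$, since it differs from the case $h=0$ by a bounded amount. It therefore has a unique minimizer, which by (1) is characterized by $\mu(b)=D$. Differentiating $Q\mu=0$ gives
$$\mu'(b)=Q^{-1}\mathcal H,\qquad \mathcal H=\nabla_b^2F_D\big|_{D=\mu}.\tag{3}$$
Hence $\mu$ is a diffeomorphism onto $\Delta^\circ$.

The selection weights lie in $[1,C^\gamma]$, so $\mathbb E_\omega D\ge C^{-\gamma}\pi$ coordinatewise. Apply Brouwer's theorem to $m\mapsto\mathbb E_{\omega_{\mu^{-1}(m)}}D$ on $\{m\in\Delta:m\ge C^{-\gamma}\pi\}$. This gives a one-step rest point for every $h$.

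Define $\Psi(x)=\ln C-H(\sigma(x))$ and $k_\gamma(x)=e^{-\gamma\Psi(x/T)}$. The function $\Psi$ is smooth and invariant under permutations, and it has a bounded gradient. It is bounded away from zero outside each neighborhood of $0$, and $\Psi(x)=|x|^2/(2C)+O(|x|^3)$.

**Lemma A.1.** *Let $\chi:V\to[0,1]$ be radial, have bounded support and equal $1$ near $0$. Let $\zeta$ have density proportional to $\chi k_\gamma$. Then $\int\chi k_\gamma\asymp\varepsilon^{(C-1)/2}$ and $\mathbb E|\zeta|^3=O(\varepsilon^{3/2})$. Uniformly over $g$ in a bounded subset of $C^2$ on a ball containing the support,*
$$\mathbb Eg(\zeta)=g(0)+o(1),\qquad \mathbb E[\zeta g(\zeta)]=\varepsilon(\nabla g(0)+o(1)),\qquad \mathbb E[\zeta\zeta^\top g(\zeta)]=\varepsilon(g(0)I+o(1)).$$

*Proof.* On the support of $\chi$ we have $\Psi(x/T)\ge c|x|^2$. Substitute $x=\sqrt\varepsilon\,z$ and apply dominated convergence. This gives the normalization, and shows that all moments of $\zeta/\sqrt\varepsilon$ converge to those of a standard Gaussian on $V$. Moreover, $\mathbb E\zeta=0$ exactly, because $0$ is the only permutation-invariant vector in $V$. Taylor expansion of $g$ at $0$ gives the three formulas. ∎

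### A.2 Proof of Theorem 3.3

In each regime, $\Phi_b(D)$ is jointly smooth and vanishes only at $D=\mu(b)$. For the flow, this holds because $F_D$ strictly decreases unless $QD=0$. The derivative in $D$ at $\mu$ is, respectively,
$$\tau Q,\qquad \int_0^\tau e^{-t\mathcal H}dt\;Q,\qquad \Lambda(\mu)^{-1}.$$
Each is invertible.

Let $b$ range over a small neighborhood of a given point. By the inverse function theorem, the law of $\Phi_b(D)$ on a fixed small ball about $0$ has the jointly smooth positive density
$$f_b(x)=\nu(D)/|\det\Phi_b'(D)|,\qquad D=\Phi_b^{-1}(x).\tag{4}$$
No other preimages contribute. This follows from compactness of $\Delta$ in the first two regimes and from injectivity in the third.

Choose a smooth cutoff $\chi$ as in Lemma A.1, supported in this ball. Split the numerator and denominator of
$$\mathbb E_{\omega_b}\Phi_b=\frac{\mathbb E_\nu[\Phi_b\,k_\gamma(\Phi_b)]}{\mathbb E_\nu k_\gamma(\Phi_b)}$$
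using $\chi(\Phi_b)$ and $1-\chi(\Phi_b)$. The outer parts and their $b$-derivatives are $O(\gamma e^{-c\gamma})$. Indeed, $\nabla\Psi$ is bounded, $\partial_b\Phi_b$ is locally bounded, and $\Phi_b$ has locally bounded moments.

After division by $\int\chi k_\gamma$, the inner parts are $\mathbb E[\zeta f_b(\zeta)]$ and $\mathbb Ef_b(\zeta)$. Lemma A.1, applied to $f_b$ and to $\partial_bf_b$, proves (a).

The same splitting shows that the step $s=b^{t+1}-b^t$ satisfies, locally uniformly in $b^t$,
$$\varepsilon^{-1}\mathbb Es\to X,\qquad\varepsilon^{-1}\mathbb Ess^\top\to I/K,\qquad\varepsilon^{-1}\mathbb E|s|^3\to0 .$$
By [17, Theorem 11.2.3], these three limits imply convergence in law to (2), provided the initial points converge and (2) has a unique non-explosive solution.

For the stopped statement, replace the step law outside a larger ball by the step law at the nearest point of that ball. The limiting drift is then bounded and Lipschitz, so the cited theorem applies. Stopping preserves convergence, because a nondegenerate diffusion leaves a closed ball immediately on reaching its boundary. ∎

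### A.3 Proof of Theorem 3.4

Let $S=-\sum_i\ln\mu_i(b)$. This is a positive proper function of $b$. Its only critical point is a nondegenerate minimum at $\mu=U$.

The first two derivatives of $S$ are bounded. To see this, recall the Markov chain tree theorem [18]: $\mu_i$ is proportional to the sum, over spanning trees directed toward $i$, of the product of the entries of $M$ along the edges. The first two derivatives of each entry of $M$ are bounded by a constant times that entry. This property passes to sums and products, so it bounds the first two derivatives of $\ln\mu_i$.

Since $\pi=U$, the density $\nu(\mu)$ is a positive combination of the functions $e^{(1-a_l/C)S}$. Thus $\nabla\ln\nu(\mu)=-\kappa P(1/\mu)$, where $\kappa$ is a weighted average of the numbers $1-a_l/C$. As $S\to\infty$, $\kappa\to1-a_{\min}/C$.

Put $w=Q^{-\top}P(1/\mu)$. By (3) and (4), $X=-\kappa w/\tau$ and $\nabla S=-\mathcal Hw$. The generator $\mathcal L$ of (2) therefore satisfies
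$$\mathcal LS=\frac\kappa\tau\,w^\top\mathcal Hw+\frac1{2K}\operatorname{tr}\nabla^2S.\tag{5}$$
If $a_{\min}\ge C$, then $\kappa\le0$ and $\mathcal LS$ is bounded above. Dynkin's formula and properness of $S$ exclude explosion.

Now let $a_{\min}<C$. Since $h$ is bounded, every output $\sigma(h+b)$ dominates $c\mu$ coordinatewise. Hence $w^\top\mathcal Hw\ge c\operatorname{Var}_\mu(w)$. Also, $(I-M)w$ equals $1/\mu$ up to an additive constant, and $M$ is a mean-preserving contraction of $L^2(\mu)$. Therefore
$$4\operatorname{Var}_\mu(w)\ge\operatorname{Var}_\mu(1/\mu)=\sum_i\mu_i^{-1}-C^2\ge Ce^{S/C}-C^2 .$$
By (5), there is $s_1$ such that
$$\mathcal LS-\frac{|\nabla S|^2}{2KC}\ge ce^{S/C}\qquad\text{when }S\ge s_1 .$$
On the compact set $\{S\le s_1\}$, we have $\mathcal LS>0$ near the minimum of $S$, and $|\nabla S|$ is bounded below elsewhere. So $\mathcal LS+\lambda|\nabla S|^2/(2K)\ge c$ on this set for some $\lambda>0$.

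Choose a continuous function $\vartheta\ge-1/C$ that equals $\lambda$ on $[0,s_1]$ and $-1/C$ on $[s_1+1,\infty)$. Define $\Theta$ by $\Theta(0)=0$ and $\Theta'(s)=\exp\int_0^s\vartheta$. Then $\Theta$ is bounded, $\Theta'(s)\ge e^{-s/C}$, and
$$\mathcal L\,\Theta(S)=\Theta'(S)\Big(\mathcal LS+\frac{\vartheta(S)}{2K}|\nabla S|^2\Big)\ge c_1\qquad\text{everywhere}.$$
By Dynkin's formula, the mean exit time of every ball is at most $t_*=\sup\Theta/c_1$. Letting the radius grow completes the proof. ∎

### A.4 Proofs of Theorem 3.5 and Proposition 3.6

**Part (a).** Let $g$ be the density of $D_1$, extended by zero. By (1), the selection weight is $k(|D_1-\mu_1|)$ for a positive, strictly decreasing function $k$. Put $d(t)=g(\mu_1+t)-g(\mu_1-t)$. At a rest point,
$$\int_0^\infty t\,k(t)\,d(t)\,dt=0,\qquad\int_0^\infty t\,d(t)\,dt=\pi_1-\mu_1.\tag{6}$$
For $0<t<\min(\mu_1,\mu_2)$, the sign of $d(t)$ is that of
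$$\theta(t)=(\alpha_1-1)\ln\frac{\mu_1+t}{\mu_1-t}-(\alpha_2-1)\ln\frac{\mu_2+t}{\mu_2-t}.$$
If $\mu_1\ge1/2$, then $\theta<0$ on this interval and $d\le0$ beyond it. This contradicts (6).

Suppose $\pi_1\le\mu_1<1/2$. Then $d\ge0$ for $t>\mu_1$. If $\alpha_1\le1$, then $\theta<0$. If $\alpha_1>1$, the derivative $\theta'$ has the sign of
$$(\alpha_1-1)\mu_1\frac{\mu_2^2-t^2}{\mu_1^2-t^2}-(\alpha_2-1)\mu_2,$$
which increases in $t$. Since $\theta(0)=0$, in either case there is $t_0\ge0$ with $d\le0$ before $t_0$ and $d\ge0$ after it. Hence $\int t\,(k(t)-k(t_0))\,d(t)\,dt<0$. The first integral in (6) is then less than $k(t_0)(\pi_1-\mu_1)\le0$, a contradiction.

**Part (b).** Any two rows of $M$ are within $1-\beta$ in total variation. Dobrushin's inequality gives $\|M^\top z\|_1\le(1-\beta)\|z\|_1$ on $V$. Thus $Q$ and $Q^{-1}$ are bounded uniformly over networks.

Put $s=\tau/T$, $z=D-\mu$, $x=sQz$ and $\phi=e^{-\gamma\Psi(x)}$. Constants in this part depend only on $\alpha$, $\beta$ and an upper bound for $s$. With $\rho=1/(s\sqrt\gamma)$,
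$$e^{-c_1|z|^2/\rho^2}\le\phi\le e^{-c_2|z|^2/\rho^2}.$$

*Concentration.* Let $i_*$ index the largest coordinate of $\mu$. For $u$ below a fixed radius, compare the ball $\{|z|\le u\}$ with boxes in the other coordinates. On these boxes $D_{i_*}\ge1/(2C)$, so
$$\nu(|z|\le u)\asymp\prod_{i\ne i_*}u\,(\mu_i+u)^{\alpha_i-1}$$
uniformly in $\mu$. Consequently, for some fixed $n$, we have $\nu(|z|\le tu)\le ct^n\nu(|z|\le u)$ for all $t\ge1$, and $\nu(|z|\le u)\ge cu^n$ for small $u$.

Summing over shells of width $\rho$ gives $\mathbb E_\omega|z|^2\le c\rho^2$. For fixed $s$ and $\delta>0$, the probability $\omega(|z|>\delta)$ is exponentially small in $\gamma$.

At a rest point, $\mathbb E_\omega x=0$. Since $\nabla\Psi(x)=x/C+O(|x|^2)$,
$$|\mathbb E_\omega\nabla_D\ln\phi|=\gamma s\,|Q^\top\mathbb E_\omega\nabla\Psi(x)|\le c\,\gamma s\,\mathbb E_\omega|x|^2\le c\,s.\tag{7}$$

*Integration by parts.* Take $j$ with $m_j>0$, and $i\ne j$ with either $m_i>0$ or $\alpha_i>1$. For each of these two coordinates whose limit is positive, choose a smooth cutoff that vanishes near zero and equals one near the limit. Let $\chi$ be the product of these cutoffs.

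The function $\chi\phi\nu$ vanishes at both ends of each segment of $\Delta$ parallel to $e_i-e_j$. Integrating its derivative along these segments and using (7) gives
$$\Big|(\alpha_i-1)\mathbb E_\omega\frac\chi{D_i}-(\alpha_j-1)\mathbb E_\omega\frac\chi{D_j}\Big|\le c_3s+o(1).$$
The cutoff errors are $o(1)$, because they have size $O(\gamma)$ on an exponentially unlikely event.

Under $\omega$, $D\to m$ in probability. If $m_i=0$, the first term diverges while the second converges, which is impossible. So the support $\mathcal S$ of $m$ contains every class with $\alpha_i>1$. Moreover, the numbers $y_i=(\alpha_i-1)/m_i$, $i\in\mathcal S$, differ by at most $c_3s$.

*Conclusion.* Let $s\le1$ and $c_3s<\max_i\alpha_i-1$. Then all $y_i$ are positive, so $\mathcal S=\{i:\alpha_i>1\}$. Their average $Y=\sum_{\mathcal S}m_iy_i$ equals $\sum_i(\alpha_i-1)_+$. Therefore
$$\|m-m^*\|_1=\sum_{i\in\mathcal S}m_i|Y-y_i|/Y\le c_3s/Y .$$

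If all $\alpha_i>1$, we have shown that $m\in\Delta^\circ$ for every $s$. The densities (4) are then uniformly smooth and positive on a fixed ball along the sequence. The computation in Appendix A.2 gives $0=Q^{-\top}\nabla\ln\nu(\mu)+o(1)$. Hence $\nabla\ln\nu(m)=0$, which means $m=m^*$. ∎

**Proof of Proposition 3.6.** Expectations here are under the tilted law. Integrating the derivative of $D_iD_je^{\gamma H(D)}\nu(D)$ along $e_i-e_j$ gives
$$\alpha_im_j-\alpha_jm_i=\gamma\,\mathbb E[D_iD_j\ln(D_i/D_j)].$$
Since $\alpha_i\ge\alpha_j$, the tilted density at a point with $D_i>D_j$ is at least its value after these coordinates are swapped. Thus the right side is nonnegative and $m_i\ge m_j$. ∎

### A.5 Proof of Theorem 3.7

Let $\ell(b)=\mathrm{KL}(\pi\|\sigma(b))$. This function is convex and nonnegative, and it grows linearly in $|b|$. Its gradient $\sigma(b)-\pi$ has norm at most $2$, and its Hessian is bounded.

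The Jacobian of $\sigma$ is proportional to $\prod_i\sigma_i$. Hence $y=P\ln D$ has density
$$f(y)=\sum_l\lambda_l'\,e^{-a_l\ell(y)},\qquad\lambda_l'>0 .$$
Therefore $X=\nabla\ln f=-\bar a\,\nabla\ell$, where $\bar a$ lies between the smallest and largest $a_l$. The first two derivatives of $\ln f$ are bounded. From state $b$, the next state $b'$ is the average of $K$ independent points $y_k$ with density proportional to $k_\gamma(y-b)f(y)$.

**Step 1: ergodicity.** This density lies between $C^{-\gamma}f$ and $C^\gamma f$. The lower bound is a Doeblin condition. It gives a unique stationary law and convergence in total variation. The upper bound and the exponential tails of $f$ give, for large $\gamma$,
$$\mathbb E\,\ell(y_k)^3\le c\gamma^3\qquad\text{uniformly in }b.\tag{8}$$

**Step 2: a Lyapunov function.** To prove tightness of $\Pi_\gamma$, we use the Moreau envelope
$$L(b)=\min_p\big\{\ell(p)+|b-p|^2/(2\varrho)\big\},\qquad\varrho\ge1 .$$
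It is smooth and convex, with $\max(0,\ell-2\varrho)\le L\le\ell$ and $\nabla^2L\preceq I/\varrho$. At the minimizer $p$, we have $\nabla L(b)=\nabla\ell(p)=(b-p)/\varrho$. Monotonicity of $\nabla\ell$ then gives $\langle\nabla L,\nabla\ell\rangle\ge|\nabla L|^2$, and so
$$\langle\nabla L,X\rangle\le-a_{\min}|\nabla L|^2.$$
Since $|b-p|\le2\varrho$, we have $\min_i\sigma(p)_i\to0$ as $|b|\to\infty$. Thus $|\nabla L|\ge\pi_{\min}/2$ outside a compact set. Fix $\varrho$ with $3C/(2\varrho)<a_{\min}\pi_{\min}^2/4$, and put $G=L^3$.

We claim that for all large $\gamma$ and all $b$,
$$\mathbb E\,G(b')-G(b)\le\varepsilon\big(c_1-c_2L(b)^2\big).\tag{9}$$
If $\ell(b)>\gamma^2$, this follows from (8) and convexity. Assume $\ell(b)\le\gamma^2$, and write $L=L(b)$. Put $A_0=K(2\varrho+3)$. Call a sampled point $y$:

- *near* if $|y-b|\le1$;
- *descending* if it is not near and $\ell(y)\le\ell(b)-A_0$;
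- *bad* otherwise.

*All points are near.* The functions $x\mapsto f(b+x)/f(b)$ are bounded in $C^2$ on the unit ball, uniformly in $b$. By Lemma A.1, the step $s=b'-b$ has conditional mean $\varepsilon(X(b)+o(1))$, and its conditional second moment is at most $C\varepsilon$. Taylor's theorem gives
$$G(b+s)-G(b)\le3L^2\langle\nabla L,s\rangle+|s|^2\Big(\frac{3L^2}{2\varrho}+c(1+L)\Big).$$
By the choice of $\varrho$, the conditional mean increment is at most $\varepsilon(c_3-c_4L^2)$.

*No point is bad, and at least one is descending.* By convexity,
$$L(b')\le\ell(b')\le\ell(b)+2-A_0/K\le L-1 .$$
Hence $G(b')-G(b)\le-L^2$. For small $\varepsilon$, this is at most $\varepsilon(c_3-c_4L^2)$.

*Some point is bad.* At a bad point, $k_\gamma(y-b)\le e^{-c\gamma}$ and
$$f(y)/f(b)\le c\min\{1,e^{-a_{\min}(\ell(y)-\ell(b))}\}.$$
The normalizer $\int k_\gamma(y-b)f(y)/f(b)\,dy$ is at least $c\varepsilon^{(C-1)/2}$. The set $\{\ell\le u\}$ has volume $O((1+u)^{C-1})$. It follows that
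$$\mathbb E\big[(1+\ell(y)^3)\mathbf 1_{\rm bad}\big]\le c'\varepsilon^{-(C-1)/2}e^{-c\gamma}(1+\gamma^2)^{C+2},$$
which is exponentially small in $\gamma$. Now use $G(b')\le\frac1K\sum_k\ell(y_k)^3$, independence and (8). The event that some point is bad has probability $o(1)$ and contributes $o(\varepsilon)$ to $\mathbb EG(b')$.

Adding the three cases proves (9).

**Step 3: the limit.** By (8), $G$ is integrable under $\Pi_\gamma$. Integrating (9) gives $\mathbb E_{\Pi_\gamma}L^2\le c_1/c_2$. Thus the laws $\Pi_\gamma$ are tight, and $\ell$ is uniformly integrable under them.

The drift $X$ is globally Lipschitz, so Theorem 3.3(b) applies without stopping. Since it allows any convergent sequence of initial points, the transition operators over $\lfloor t/\varepsilon\rfloor$ rounds converge locally uniformly on bounded continuous functions. Every limit of $\Pi_\gamma$ is therefore invariant for (2).

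Equation (2) is a non-explosive Langevin diffusion with smooth drift $\nabla\ln f$ and noise variance $1/K$. Its unique invariant probability has density proportional to $f^{2K}$ [19, Theorem 2.1, after rescaling time].

Expanding $f^{2K}$ gives a positive combination of the functions $e^{-a\ell}$, where $a$ is a sum of $2K$ of the $a_l$. Under $\sigma$, the law with density proportional to $e^{-a\ell}$ becomes $\mathrm{Dir}(a\pi)$. This proves (a).

**Step 4: the losses.** Write $\mathcal P_m=\sum_im_i\mathcal P_i$. Calibration and the chain rule for relative entropy give
$$F(b)-\min F=\mathrm{KL}(\pi\|\mu)-\mathrm{KL}(\mathcal P_\pi\|\mathcal P_\mu)\le\ell(b).$$
Let $\psi$ be the digamma function, and put $e(u)=\ln u-\psi(u)$. This function is strictly decreasing, and $0<e(u)<1/u$. For $\mu\sim\mathrm{Dir}(a\pi)$,
$$\mathbb E\,\mathrm{KL}(\pi\|\mu)=\sum_i\pi_i\,e(a\pi_i)-e(a)\le C/a .$$
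Part (a) and uniform integrability prove (b).

Finally, let $\gamma=0$ and $\nu=\mathrm{Dir}(\alpha)$. Then $\mathbb Eb^t=P\psi(\alpha)$ for all $t\ge1$ and all $K$. Since $e$ is strictly decreasing, this point equals the unique minimizer $P\ln\pi$ only if $\pi=U$. Jensen's inequality bounds the expected excess loss below by $F(P\psi(\alpha))-\min F>0$. ∎

### A.6 Proof of Theorem 3.8

The local displacement solves $\dot u=D-\sigma(b+u)$ with $u(0)=0$. Its Jacobian $J=\partial u/\partial D$ solves
$$\dot J=I-\Lambda(\sigma(b+u))J,\qquad J(0)=0 .$$
At $D=\mu=\sigma(b)$, we have $u\equiv0$ and $J(t)=\Lambda^{-1}(I-e^{-t\Lambda})$, where $\Lambda=\Lambda(\mu)$. By (4),
$$X(b)=J(\tau)^{-1}\nabla_D\big[\ln\nu-\ln\det J(\tau)\big]_{D=\mu}.\tag{10}$$

Perturb $D$ in a direction $z\in V$. To first order, $\sigma(b+u(t))$ changes by $p=(I-e^{-t\Lambda})z$. The matrix $\Lambda$ changes by $N_t=\mathrm{diag}(p)-p\mu^\top-\mu p^\top$. Duhamel's formula gives
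$$\partial_zJ(\tau)=-\int_0^\tau e^{-(\tau-t)\Lambda}N_tJ(t)\,dt .$$
By cyclicity of the trace,
$$-\partial_z\ln\det J(\tau)=\int_0^\tau\operatorname{tr}[g_t(\Lambda)N_t]\,dt,\qquad g_t(\lambda)=\frac{e^{t\lambda}-1}{e^{\tau\lambda}-1}.\tag{11}$$

Write $\mu=U+d$. As operators on $V$,
$$\Lambda=I/C+P\,\mathrm{diag}(d)P+O(|d|^2),\qquad N_t=P\,\mathrm{diag}(p)P-pd^\top-dp^\top .$$
We have $\operatorname{tr}N_t=-2\langle d,p\rangle$. Since $P_{ij}^2=(1-2/C)\delta_{ij}+C^{-2}$, we also have
$$\operatorname{tr}[P\,\mathrm{diag}(d)P\,\mathrm{diag}(p)]=(1-2/C)\langle d,p\rangle .$$
The integrand in (11) is therefore
$$\big[-2g_t(1/C)+(1-2/C)g_t'(1/C)\big](1-e^{-t/C})\langle d,z\rangle+O(|d|^2).$$
Substituting $v=t/C$ turns (11) into
$$-C^2\Big[\frac2CI_1+\Big(1-\frac2C\Big)I_2\Big]\langle d,z\rangle+O(|d|^2),$$
where
$$I_1=\int_0^r\frac{(e^v-1)(1-e^{-v})}{e^r-1}\,dv=1+e^{-r}-2\varphi,$$
$$I_2=\frac{re^r}{e^r-1}\,I_1-\int_0^r\frac{v(e^v-1)}{e^r-1}\,dv=1-\varphi\Big(2\varphi+\frac{3r}2-1\Big).$$
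The bracket thus equals $1-\alpha^*(r)$.

The remaining quantities in (10) are
$$\partial_z\ln\nu=-C^2(\alpha-1)\langle d,z\rangle+O(|d|^2),\qquad d=b/C+O(|b|^2),\qquad J(\tau)=C(1-e^{-r})I+O(|b|).$$
Substituting them gives the stated expansion of $X$.

By symmetry, $0$ is a fixed point of the mean map for every $\gamma$. By Theorem 3.3(a), its Jacobian there is $I+\varepsilon(X'(0)+o(1))$. The stability claims follow. ∎
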